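# An $O(\log^{3/4} n\,\log\log n)$-Approximation for Single-Commodity Robust Network Design with Integral Hose Bounds

Claude

*Autonomous unpublished manuscript*

In single-commodity Robust Network Design with Hose demands, each node of an undirected graph has an interval of possible balances. One must buy integer capacities of minimum cost that route every balanced choice from these intervals. Tree embeddings approximate this problem within $O(\log n)$ on $n$ nodes, and no static routing does better in the worst case. We give a deterministic polynomial time algorithm with ratio $O(\log^{3/4}n\log\log n)$. It applies to all graphs, all non-negative costs and all intervals with integral end points. We also show that the worst-case congestion of given capacities can be estimated within $O(\log^{3/4}n)$. Both results rest on a new bound for semidefinite certificates of small-set expansion: up to a constant factor in the set size, they lose only $O(\log^{3/4}n)$, however small the sets are.

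## 1 Introduction

The single-commodity Robust Network Design problem (sRND) of Buchheim, Liers and Sanità [8] asks for cheap integer capacities that support each member of a set of supply and demand vectors. The routing is *dynamic*, meaning that it may be chosen after the vector is known. Cacchiani, Jünger, Liers, Lodi and Schmidt [9] adapt the Hose model [14, 16] to this setting and call the resulting problem sRND-Hose. They solve it by branch-and-cut. They also prove that it is NP-hard and that testing given capacities for feasibility is co-NP-complete; see Chekuri, Oriolo, Scutellà and Shepherd [12] for a related result. This raises the question of what can be guaranteed in polynomial time.

The best published guarantee that we know of is $O(\log n)$. It is obtained by solving the problem on a random tree of Fakcharoenphol, Rao and Talwar [15], an argument attributed to Gupta (see [18]). There are several obstacles to an improvement. Goyal, Olver and Shepherd [18] show that static routing can cost $\Omega(\log n)$ times as much as dynamic routing, already for Hose demands with one sink. For general multi-commodity demand polytopes, Al-Najjar, Ben-Ameur and Leguay [1] exclude ratios of $o(\log n/\log\log n)$ under the Exponential Time Hypothesis.

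A further obstacle lies in the cut condition. If all intervals equal $[-1,1]$, it says that the network is an expander, and the method of Arora, Rao and Vazirani [3] certifies this within $O(\sqrt{\log n})$. For general intervals, it prescribes the expansion of sets up to some size $M$. The known factors for this *small-set expansion* problem are $O(\log n)$, due to Räcke [22], and $O(\sqrt{\log n\log(n/M)})$ with a slight violation of the size bound, due to Bansal et al. [4]. Both are logarithmic at $M=\sqrt n$. Moreover, these results only concern the feasibility test, and integer capacities must still be found without a further large loss.

**Our contribution.** We approximate sRND-Hose with integral bounds within $O(\log^{3/4}n\log\log n)$ in deterministic polynomial time (Theorem 11). The guarantee holds against the linear relaxation of the cut-set formulation of [9], although that relaxation is itself hard to solve. We also estimate the worst-case congestion of given capacities within $O(\log^{3/4}n)$. The same factor holds for the value of small-set expansion, with a constant slack in the set size (Theorem 12).

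The main new step is a partition theorem (Theorem 4). It first cuts the graph into pieces that are too large by a factor $e^s$, at a loss of $O(\log n/\sqrt s)$. It then removes the factor $e^s$ at a loss of $O(\sqrt{s\log n})$. The two losses add up, and $s=\sqrt{\log n}$ balances them. A second step shows that the sets that are too large for this treatment can be handled by a finite scenario list. We do not know whether the exponent $3/4$ is best possible. Our constants are large, and we report no experiments.

**General notation and problem definition.** Let $G=(V,E)$ be connected with $n\ge3$ nodes and costs $c\ge0$. Let $b^{min}\le b^{max}$ be integral vectors, encoded in binary, such that the Hose polytope

$$\mathfrak H=\{b\in\mathbb R^V \mid b^{min}\le b\le b^{max},\ b(V)=0\}$$

is non-empty. We write $y(A)$ for the sum of the entries of a vector $y$ over a set $A$. With $R_S=\max_{b\in\mathfrak H}|b(S)|$, the problem is [9, Corollary 3]

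$$\min\{c^Tu \mid u(\delta(S))\ge R_S\text{ for all }S\subseteq V,\ u\in\mathbb Z^E_{\ge0}\}.\tag{IP-CS}$$

We denote the value of its linear relaxation by $\mathrm{LP}$. Edges of cost zero can be contracted, adding up the intervals of their ends, so we assume $c>0$. The shortest path metric of $c$ is $d$.

**Tools from the literature.** Besides duality and standard Gaussian estimates, we use four results.

* **(T1)** [15] Let $\ell$ be a metric on a set $T$ of at most $n$ points, and let $h\ge0$ be weights on its pairs. There is a rooted tree with leaf set $T$ and all leaves equidistant from the root, whose metric $\ell'$ satisfies $\ell'\ge\ell$ and $\sum h_{ij}\ell'_{ij}\le C_1\ln n\sum h_{ij}\ell_{ij}$. Here $C_1$ is an absolute constant.
* **(T2)** [17] If $y\in\mathbb R^E_{\ge0}$ has $y(\delta(S))\ge1$ for every $S$ that separates a set $X\subseteq V$, then a minimum spanning tree of $(X,d)$ costs at most $2c^Ty$.
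* **(T3)** [10] For $\Delta>0$, every finite subset of $\mathbb R^s$ has a random partition into cells of diameter at most $\Delta$ that separates any $a,b$ with probability $O(\sqrt s\,\|a-b\|/\Delta)$.
* **(T4)** [6] Given a weighted graph on $m$ nodes, one can compute in deterministic polynomial time a reweighted subgraph with $O(m)$ edges in which every cut has between one and two times its original weight.

**Organisation of the article.** Section 2 simplifies the cut condition and defines our certificates, and Section 3 bounds their cost. Section 4 builds a fractional solution, which Section 5 rounds. Section 6 contains the algorithm and the main theorems.

## 2 Cut Requirements and Semidefinite Certificates

### 2.1 A Simpler Right Hand Side

Up to a constant factor, the Hose polytope can be replaced by one fixed scenario and a symmetric requirement. Set

$$w=b^{max}-b^{min},\qquad W=w(V),\qquad K=\min\{b^{max}(V),-b^{min}(V)\}\le W/2,$$

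$$f(S)=\min\{w(S),\,W-w(S),\,K\}.$$

**Lemma 1.** *For all $b^0\in\mathfrak H$ and $S\subseteq V$ we have $f(S)/2\le R_S\le|b^0(S)|+f(S)$.*

*Proof.* As $b$ ranges over $\mathfrak H$, the value $b(S)$ ranges over the interval

$$[b^{min}(S),\,b^{max}(S)]\cap[-b^{max}(V\setminus S),\,-b^{min}(V\setminus S)],$$

compare [9, Theorem 10]. Its length is the smallest of the four differences between an upper and a lower end point. These differences are $w(S)$, $W-w(S)$, $b^{max}(V)$ and $-b^{min}(V)$. So the interval has length $f(S)$, and it contains $b^0(S)$. □

We say that $x\in\mathbb R^E_{\geq 0}$ *covers* $f$ if $x(\delta(S))\ge f(S)$ for all $S$. By Lemma 1, some $x$ of cost $2\,\mathrm{LP}$ covers $f$. The nodes in $T=\{i\mid w_i>0\}$ are the *terminals*. If $K=0$ or $|T|\le1$, then $f=0$ and a minimum cost flow solves the problem. We exclude this case from now on.

### 2.2 Certified Overlays

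An *overlay* is a non-negative vector $h$ indexed by the pairs of terminals. Its cost is $d^Th=\sum d_{ij}h_{ij}$. We write $h(\delta(S))$ for the weight of the pairs separated by $S$, and $L_h$ for the Laplacian matrix of $h$. Overlays have no Steiner nodes, which will allow us to round them at a constant loss.

**Definition 2.** *Let $0<M\le W$ and $\varphi>0$. An overlay $h$ is $(M,\varphi)$-certified if there is a symmetric matrix $Z\in\mathbb R^{T\times T}$ with*

$$L_h\succeq\varphi\,(\operatorname{diag}(w)-Z)\qquad\text{and}\qquad|Z_{ij}|\le w_iw_j/M\quad\text{for all }i,j\in T.$$

This condition is dual to the relaxation of sparsity used in [13, 23]. Evaluating it at the incidence vector of $S\cap T$ gives

$$h(\delta(S))\ge\varphi\,w(S)\,(1-w(S)/M).\tag{1}$$

Finding a cheapest $(M,\varphi)$-certified overlay is a semidefinite program. It is feasible: take $h_{ij}=\varphi w_iw_j/W$ and $Z=ww^T/W$. Its dual has a vector $v_i$ for each terminal and reads

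$$\max\{\varphi\,\Phi(v)\mid\|v_i-v_j\|^2\le d_{ij}\text{ for all }i,j\in T\},\tag{CERT*}$$

$$\text{where}\quad\Phi(v)=\sum_iw_i\|v_i\|^2-\frac1M\sum_{i,j}w_iw_j|\langle v_i,v_j\rangle|.$$

Short orthogonal vectors are strictly feasible for (CERT\*), so the two programs have the same value.

## 3 The Cost of a Certified Overlay

The results of this section hold for arbitrary weights $w\ge0$.

### 3.1 Replacing the Dual Vectors by a Lipschitz Map

We need a variant of the structure theorem of [3] in which the new map stays close to the given vectors. The chaining argument follows the exposition of Barak and Steurer [5].

**Lemma 3.** *Let $(U,d)$ be a metric space with at most $n$ points, and let $\pi$ be a probability measure on $U$ with support $T$. Let $v_i$, $i\in T$, be vectors with $\|v_i\|\le2$ and $\|v_i-v_j\|^2\le d_{ij}$. Then some Hilbert space containing the $v_i$ contains vectors $\psi_i$, $i\in U$, such that*

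$$\|\psi_i-\psi_j\|\le D\,d_{ij}\quad\text{for all }i,j\in U\qquad\text{and}\qquad\sum_{i\in T}\pi_i\|\psi_i-v_i\|^2\le2^{-9},$$

*where $D=O(\sqrt{\log n})$ depends only on $n$.*

*Proof.* Let $g$ be a standard Gaussian vector. We identify $v_i$ with the random variable $X_i=\langle g,v_i\rangle$ in $L_2$, which preserves inner products. Put $\sigma=2^{-6}$, $k=\lceil\sqrt{\ln n}\rceil$ and $\Delta=\gamma^2/k$, for a constant $\gamma>0$ chosen below.

Call a pair $i,j\in T$ *stretched* if $d_{ij}\le\Delta$ and $|X_i-X_j|\ge\sigma$. Choose a maximal fractional matching of stretched pairs with load at most $\pi_i$ at each node $i$. Let this choice depend only on the set of stretched pairs, and orient each pair towards its larger $X$-value. Replacing $g$ by $-g$ keeps the matching and reverses the orientation. Thus the expected outgoing and incoming loads of $i$ have a common value $a_i$. The expected size of the matching is $a=\sum_i a_i\le1/2$.

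For $0\le l\le k$, let

$$Y_{i,l}=\max\{X_j-X_i\mid j\in T,\ d_{ij}\le l\Delta\},\qquad m_{i,l}=\mathbb E\,Y_{i,l}.$$

The variable $Y_{i,l}$ is a maximum of at most $n$ linear functions of $g$, each of norm at most $\gamma$. Hence $m_{i,l}\le\gamma\sqrt{2\ln n}$, and the Gaussian Poincaré inequality gives $\mathbb E|Y_{i,l}-m_{i,l}|\le\gamma$.

A stretched pair oriented from $i$ to $j$ satisfies $Y_{i,l+1}\ge Y_{j,l}+\sigma$. Summing over the matching and taking expectations yields

$$\sum_ia_im_{i,l+1}+\gamma\ \ge\ \sum_ia_im_{i,l}-\gamma+\sigma a .$$

We add these inequalities for $l<k$ and obtain $k(\sigma a-2\gamma)\le a\gamma\sqrt{2\ln n}$. It follows that $a\le3\gamma/\sigma$.

Let $\bar X_i$ be $X_i$ clipped to $[-\beta,\beta]$. Since $X_i$ has variance at most $4$, an absolute constant $\beta$ ensures $\mathbb E(X_i-\bar X_i)^2\le2^{-12}$. Put $D=2\beta/\Delta$. Let $N$ be the set of nodes of $T$ that the matching does not saturate, and define

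$$\psi_i=\min\Big\{\beta,\ \min_{j\in N}\,(\bar X_j+D\,d_{ij})\Big\}\qquad\text{for }i\in U.$$

For every $g$, this is a $D$-Lipschitz function of $i$ with values in $[-\beta,\beta]$. By maximality, $N$ contains no stretched pair, so $\bar X_i-\sigma\le\psi_i\le\bar X_i$ for $i\in N$. Moreover, $\mathbb E\,\pi(T\setminus N)\le2a$. Therefore

$$\sum_i\pi_i\,\mathbb E(\psi_i-X_i)^2\le2(\sigma^2+8\beta^2a)+2^{-11},$$

which is at most $2^{-9}$ if $\gamma$ is a small enough constant. □

### 3.2 Partitioning in Two Stages

Set $C_0=2^{20}$. The first stage of the next proof adapts the random walk argument of Arora, Barak and Steurer [2]. It can be combined with Lemma 3 because a map that is close to the $v_i$ inherits their large rank.

**Theorem 4.** *Let $(U,d)$ be a metric space with at most $n$ points. Let $x\ge0$ be weights on its pairs and put $Q=\sum x_{ij}d_{ij}$. Let $w\ge0$ be node weights with support $T\ne\emptyset$. Suppose that vectors $v_i$, $i\in T$, satisfy*

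$$1\le\|v_i\|^2\le4,\qquad\|v_i-v_j\|^2\le d_{ij},\qquad\sum_{i,j}w_iw_j|\langle v_i,v_j\rangle|\le4M\,w(U).$$

*Then there is a family $\mathcal P$ of disjoint subsets of $U$, each of weight at most $C_0M$, with*

$$\sum_{P\in\mathcal P}w(P)\ge w(U)/8\qquad\text{and}\qquad\sum_{P\in\mathcal P}x(\delta(P))\le O(\log^{3/4}n)\,Q.$$

*Proof.* There are finitely many families, so by a limit argument we may assume that all $x_{ij}$ are positive. Put

$$\pi=\frac{w}{w(U)},\qquad\kappa=\frac M{w(U)},\qquad s=\lceil\sqrt{\ln n}\rceil,\qquad\mu_i=\pi_i+\frac1{2Q}\sum_{j\neq i}x_{ij}d_{ij}.$$

Then $\mu(U)=2$. The word *mass* refers to $\pi$. Take $\psi$ from Lemma 3, and call $i\in T$ *good* if

$$\|\psi_i-v_i\|\le1/8\qquad\text{and}\qquad\sum_j\pi_j|\langle v_i,v_j\rangle|\le32\kappa .$$

By Markov's inequality, each condition fails on mass at most $1/8$. So the good nodes have mass at least $3/4$. Set $\lambda=32D^2$ and $\lambda'=\lambda\ln n/s$.

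*First stage.* Suppose that the good nodes of a set $U'\subseteq U$ form a set $A$ of mass at least $1/4$. We claim that there is a non-empty $P\subseteq U'$ with

$$\mu(P)\le2^{12}e^s\kappa\qquad\text{and}\qquad x(P:U'\setminus P)\le4Q\sqrt{\lambda'}\,\mu(P).\tag{2}$$

Here $(P:P')$ denotes the pairs with one end in each set.

On $\ell_2(U',\mu)$, consider the quadratic form

$$\mathcal E(g)=\frac1Q\sum_{\{i,j\}\subseteq U'}\frac{x_{ij}}{d_{ij}}\,(g_i-g_j)^2 .$$

Let $\mathcal L$ be its self-adjoint operator, with eigenvalues $0=\lambda_1\le\lambda_2\le\dots$. Let $m$ be the number of eigenvalues that are at most $\lambda$. We first bound $m$ from below.

Expand the vector-valued function $\psi$ in an orthonormal eigenbasis, and let $Y$ be the span of its first $m$ coefficient vectors. The Lipschitz bound gives $\mathcal E(\psi)\le D^2$, so

$$\sum_{i\in U'}\mu_i\operatorname{dist}(\psi_i,Y)^2\le D^2/\lambda=1/32 .$$

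Consequently

$$\sum_{i\in A}\pi_i\operatorname{dist}(v_i,Y)^2\le\frac{\pi(A)}{32}+\frac1{16}\le\frac{\pi(A)}2 .$$

As $\|v_i\|\ge1$, the projections onto $Y$ satisfy $\sum_{i\in A}\pi_i\|\operatorname{proj}_Yv_i\|^2\ge1/8$.

On the other hand, the operator $\sum_{i\in A}\pi_iv_iv_i^T$ has the same non-zero eigenvalues as the matrix $(\pi_j\langle v_i,v_j\rangle)_{i,j\in A}$. The absolute row sums of this matrix are at most $32\kappa$. Hence the sum of squared projections is at most $32\kappa m$, and

$$m\ge1/(256\kappa).$$

Now let $t=s/(2\lambda)$ and $g^j=e^{-t\mathcal L}(\mathbf 1_j/\mu_j)$ for $j\in U'$. Since $e^{-t\mathcal L}$ is a reversible Markov operator, $g^j\ge0$ and $\sum_i\mu_ig^j_i=1$. With norms taken in $\ell_2(U',\mu)$, we have

$$\sum_j\mu_j\|g^j\|^2=\sum_ae^{-2t\lambda_a}=:\zeta\ \ge\ \max\{1,\,me^{-s}\}.$$

The probability vector $q_a=e^{-2t\lambda_a}/\zeta$ has entropy $2t\sum_aq_a\lambda_a+\ln\zeta$, and this is at most $\ln n$. Thus

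$$\sum_j\mu_j\,\mathcal E(g^j)=\zeta\sum_aq_a\lambda_a\le\zeta\lambda' .$$

Since $\mu(U')\le2$, some $g=g^j$ satisfies $\mathcal E(g)/\lambda'+\zeta/2\le2\|g\|^2$.

Let $\tilde g=\max\{0,\,g-\|g\|^2/4\}$. The support of $\tilde g$ has $\mu$-measure at most $4/\|g\|^2\le16/\zeta\le2^{12}e^s\kappa$. Also $\|\tilde g\|^2\ge\|g\|^2/2$, and so $\mathcal E(\tilde g)\le\mathcal E(g)\le4\lambda'\|\tilde g\|^2$. The Cauchy–Schwarz inequality gives

$$\sum_{\{i,j\}\subseteq U'}x_{ij}|\tilde g_i^2-\tilde g_j^2|\le\sqrt{Q\,\mathcal E(\tilde g)}\,\sqrt{4Q\|\tilde g\|^2}\le4Q\sqrt{\lambda'}\,\|\tilde g\|^2 .$$

By integration over the thresholds, some non-empty level set $\{i\mid\tilde g_i^2>\theta\}$ with $\theta>0$ satisfies (2). This proves the claim.

Starting from $U'=U$, we remove such sets until the remaining good mass is below $1/4$. We call the removed sets *pieces*. They contain good mass at least $1/2$, and their cuts have total weight at most $16Q\sqrt{\lambda'}=O(QD\sqrt{\ln n/s})$.

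*Second stage.* Map the span of the $\psi_i$ to $\mathbb R^s$ by a matrix $\Gamma$ with independent $N(0,1/s)$ entries. Every $z\neq0$ satisfies $\mathbb E\|\Gamma z\|\le\|z\|$. The chi-square tail bound gives

$$\Pr[\|\Gamma z\|\le\|z\|/6]\le(e/36)^{s/2}\le e^{-s}.$$

Partition the points $\Gamma\psi_i$ by (T3) with $\Delta=1/8$, and intersect the cells with the pieces. We call the resulting sets *parts*. The newly separated pairs have expected weight $O(\sqrt s\,DQ)$.

Fix a good node $i$ in a piece. The nodes $j$ with $\langle v_i,v_j\rangle\ge1/2$ have mass at most $64\kappa$. Every other good $j$ has $\|v_i-v_j\|\ge1$ and hence $\|\psi_i-\psi_j\|\ge3/4$. It therefore shares a cell with $i$ with probability at most $e^{-s}$. By (2), the expected good mass of the part of $i$ is at most $2^{13}\kappa$.

Call a part *overloaded* if its good mass exceeds $2^{17}\kappa$. The expected total good mass of overloaded parts is at most $1/16$. By Markov's inequality, there is an outcome in which this mass is at most $1/4$ and the newly separated weight is at most twice its expectation.

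Fix such an outcome and discard the overloaded parts. Also discard each part whose remaining nodes have more than four times the mass of its good nodes. This loses good mass at most $1/16$. The surviving parts have total mass at least $1/2-1/4-1/16>1/8$, and each has mass at most $5\cdot2^{17}\kappa\le C_0\kappa$. Their cuts sum to

$$O\big(QD(\sqrt{\ln n/s}+\sqrt s)\big)=O(\log^{3/4}n)\,Q.\qquad\square$$

### 3.3 Bounding the Dual Program

**Theorem 5.** *Let $x\in\mathbb R^E_{\ge0}$ and $\varphi>0$.*

*(a) If $x(\delta(S))\ge\varphi\,w(S)$ whenever $w(S)\le C_0M$, then there is an $(M,\varphi)$-certified overlay of cost $O(\log^{3/4}n)\,c^Tx$.*

*(b) If $x(\delta(S))\ge\varphi\,w(S)(1-w(S)/W)$ for all $S$, then there is a $(W,\varphi)$-certified overlay of cost $O(\sqrt{\log n})\,c^Tx$.*

Part (b) is a weighted form of the expander flow theorem of [3], and we include its proof for completeness.

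*Proof.* Let $v$ be feasible for (CERT\*). We have to bound $\varphi\,\Phi(v)$.

(a) For $i\in V$, define

$$\rho_i=\max\Big\{0,\ \max_{j\in T}\big(\|v_j\|^2/2-d_{ij}\big)\Big\}.$$

This function is 1-Lipschitz. For terminals $i,j$ we have $\|v_j\|^2\le2\|v_i\|^2+2d_{ij}$, and so $\|v_i\|^2/2\le\rho_i\le\|v_i\|^2$.

For $k\in\mathbb Z$ and $\xi\in[0,1)$, put $r_k=2^{k+\xi}$ and $V_k=\{i\mid r_k\le\rho_i<2r_k\}$. If $\xi$ is uniformly distributed, then

$$\mathbb E\sum_kr_k\,x(\delta(V_k))\le\frac{3}{2\ln2}\int_0^\infty x(\delta(\{\rho\ge t\}))\,dt\le3\,c^Tx .$$

Fix a value of $\xi$ for which the sum is at most $3c^Tx$.

Let $\Phi_k$ be $\Phi(v)$ with all sums restricted to the terminals in $V_k$. Terminals outside all $V_k$ have $v_i=0$, so $\Phi(v)\le\sum_k\Phi_k$. The terminals in $V_k$ satisfy $r_k\le\|v_i\|^2\le4r_k$.

If $\Phi_k>0$, then Theorem 4 applies to $V_k$ with the metric $d/r_k$, the vectors $v_i/\sqrt{r_k}$ and the restriction of $x$. Let $Q_k$ be the cost of $x$ on the edges inside $V_k$. Our assumption applies to every set of the resulting family, so

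$$\varphi\,w(V_k)/8\le\sum_{P\in\mathcal P}x(\delta(P))\le x(\delta(V_k))+O(\log^{3/4}n)\,Q_k/r_k ,$$

where the cuts are taken in $G$. We multiply by $32r_k$ and use $\Phi_k\le4r_kw(V_k)$. Summing over all $k$ with $\Phi_k>0$ proves (a), because $\sum_kQ_k\le c^Tx$.

(b) Let $r\ge0$ be minimal such that, for some terminal $o$, the set $A=\{i\in T\mid\|v_i-v_o\|^2\le r\}$ has weight at least $W/2$. Then

$$\Phi(v)\le\sum_iw_i\|v_i\|^2-\frac1W\Big\|\sum_iw_iv_i\Big\|^2\le\sum_iw_i\|v_i-v_o\|^2\le2rW+2\sum_iw_i\,d(i,A).$$

The sets $\{i\mid d(i,A)>t\}$ with $t\geq0$ have weight at most $W/2$. Integrating our assumption over $t$ gives $\varphi\sum_iw_i\,d(i,A)\le2c^Tx$.

It remains to bound $\varphi rW$ when $r>0$. Let $v'_i$ be the projection of $(v_i-v_o)/\sqrt r$ onto the ball of radius $2$, and let $\pi=w/W$. By the choice of $r$, each $i\in A$ has $\|v'_i-v'_j\|\ge1$ for nodes $j$ of mass at least $1/2$. Thus $\sum_{i,j}\pi_i\pi_j\|v'_i-v'_j\|\ge1/4$.

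Lemma 3, applied to $v'$ and $d/r$, now yields $\psi$ with $\sum_{i,j}\pi_i\pi_j\|\psi_i-\psi_j\|\ge1/8$. Every finite Euclidean metric is a non-negative combination of cut metrics. Our assumption therefore implies

$$\frac Dr\,c^Tx\ \ge\sum_{\{i,j\}\in E}x_{ij}\|\psi_i-\psi_j\|\ \ge\ \frac{\varphi W}2\sum_{i,j}\pi_i\pi_j\|\psi_i-\psi_j\|\ \ge\ \frac{\varphi W}{16}.\qquad\square$$

## 4 An Overlay for All Cut-Set Inequalities

### 4.1 Cuts with a Light Side

We use the scales

$$\mathcal M=\{2^jK\mid j\ge1,\ 2^jK\le W/(2C_0)\}\cup\{W\},$$

with $\varphi_M=8K/M$ for $M<W$ and $\varphi_W=16C_0K/W$.

**Lemma 6.** *(a) If $x$ covers $f$, then for each $M\in\mathcal M$ there is an $(M,\varphi_M)$-certified overlay of cost $O(\log^{3/4}n)\,c^Tx$.*

*(b) Let $w(S)\le W/2$. There is an $M\in\mathcal M$, with $M=W$ or $M\le4\max\{w(S),K\}$, such that every $(M,\varphi_M)$-certified overlay $h$ has $h(\delta(S))\ge f(S)$.*

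*Proof.* (a) If $M<W$ and $w(S)\le C_0M$, then $f(S)=\min\{w(S),K\}\ge Kw(S)/(C_0M)$. For all $S$, we have $f(S)\ge(K/W)\,w(S)(1-w(S)/W)$. So Theorem 5 applies to $16C_0x$.

(b) Put $m=\max\{w(S),K\}$, so that $f(S)=Kw(S)/m$. Let $M=2^jK$ with $j\ge1$ minimal such that $w(S)\le M/2$. Then $M\le4m$.

If $M\le W/(2C_0)$, inequality (1) gives $h(\delta(S))\ge4Kw(S)/M\ge f(S)$. Otherwise $W<8C_0m$, and we use the scale $W$. Then (1) gives $h(\delta(S))\ge8C_0Kw(S)/W\ge f(S)$. □

Buying an overlay for every scale would be too expensive, so we stop early. Let $\tau=\lceil2C_1\ln n\rceil$ and $\Lambda=\lceil3\tau\ln n\rceil$. Call a set *heavy* if its weight exceeds $\Lambda K$.

Let $h^1$ be the sum of cheapest $(M,\varphi_M)$-certified overlays over all $M\in\mathcal M$ with $M\le4\Lambda K$ or $M=W$. There are $O(\log\log n)$ such scales. Lemma 6 shows that

$$d^Th^1=O(\log^{3/4}n\log\log n)\,\mathrm{LP},\tag{3}$$

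$$h^1(\delta(S))\ge f(S)\quad\text{unless both }S\text{ and }V\setminus S\text{ are heavy.}\tag{4}$$

If $W\le2\Lambda K$, then $h^1$ covers $f$. For the rest of this section we assume $W>2\Lambda K$.

### 4.2 A Finite Scenario List for the Remaining Cuts

We first spread each terminal over a set of weight at least $K$, in a way that respects the small cuts of $h^1$.

**Lemma 7.** *One can compute in polynomial time probability vectors $p_i\in\mathbb R^T$, $i\in T$, with $p_{ij}\le w_j/K$, such that*

$$\sum_{i,j}w_ip_{ij}d_{ij}\le\tau\,d^Th^1\qquad\text{and}\qquad\sum_{i\in S}w_i\,p_i(T\setminus S)\le\tau\,h^1(\delta(S))\quad\text{for all }S\subseteq T.$$

*Proof.* Both bounds hold if the demands $w_ip_{ij}$ can be routed simultaneously in the complete graph on $T$ with capacities $\tau h^1$. Finding such a $p$ is a linear program. By duality, it is feasible if every metric $\ell$ on $T$ admits probability vectors with $p_{ij}\le w_j/K$ and $\sum w_ip_{ij}\ell_{ij}\le\tau\sum h^1_{ij}\ell_{ij}$.

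Take the tree from (T1). Let $a(i)$ be the lowest ancestor of $i$, possibly $i$ itself, whose leaves have weight at least $K$. Let $p_i$ be proportional to $w$ on these leaves. Then $p_{ij}\le w_j/K$ and

$$\sum_{i,j}w_ip_{ij}\ell_{ij}\le2\sum_iw_i\,\ell'(i,a(i)).$$

In the last sum, the tree edge above a leaf set $S$ has coefficient $w(S)$ if $w(S)<K$, and coefficient zero otherwise. By (4), this coefficient is at most $h^1(\delta(S))$. So the right hand side is at most $2\sum h^1_{ij}\ell'_{ij}\le\tau\sum h^1_{ij}\ell_{ij}$. □

Consider the scenario list $\mathfrak D=\{K(p_i-p_j)\mid i,j\in T\}$. Let $h^2$ be a cheapest overlay that routes each scenario of $\mathfrak D$, that is, one with

$$h^2(\delta(S))\ge K\,|p_i(S)-p_j(S)|\qquad\text{for all }i,j\in T\text{ and }S\subseteq T.\tag{5}$$

It can be computed from the linear relaxation of the flow formulation in [8, 9].

**Theorem 8.** *The overlay $8h^1+2h^2$ covers $f$, and $d^Th^2=O(d^Th^1+\mathrm{LP})$.*

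*Proof.* Call $S\subseteq T$ *critical* if it is heavy and $h^1(\delta(S))<K/8$. Call $i\in S$ *deep in $S$* if $p_i(S)\ge3/4$. By Lemma 7, the terminals of a critical set that are not deep in it have weight at most $\tau K/2$. So its deep terminals have weight at least $(\Lambda-\tau/2)K>0$.

By (4), the overlay $8h^1$ can only fail on a set $S$ if both $S$ and $T\setminus S$ are critical. In that case, apply (5) to a deep terminal of each side. This gives $h^2(\delta(S))\ge K/2$ and proves the first statement.

The right hand side of (5) is at most $f(S)$, because $p_{ij}\le w_j/K$. For the second statement, it therefore suffices to show that *some* overlay of cost $O(d^Th^1+\mathrm{LP})$ covers $f$. We construct one from randomly sampled hubs, an idea borrowed from [19]. To apply a union bound, we first reduce the critical sets to at most $n$ representatives.

Call a critical set *extreme* if each of its heavy proper subsets has a strictly larger $h^1$-cut. Every critical set contains an extreme one: among its heavy subsets with smallest cut, take a minimal one.

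Let $C,C'$ be intersecting extreme sets with $w(C)\le w(C')$. Cut functions satisfy

$$h^1(\delta(C\setminus C'))+h^1(\delta(C'\setminus C))\le h^1(\delta(C))+h^1(\delta(C'))<K/4 .$$

By extremality, the two differences are not both heavy. So the lighter one, $C\setminus C'$, is not heavy, and (4) forces $w(C\setminus C')<K/4$.

Scan the extreme sets by non-decreasing weight, and keep a set if it is disjoint from all sets kept before. This yields a family $\mathcal C$ of at most $n$ critical sets. By the previous paragraph, every critical $S$ has some $C\in\mathcal C$ with $w(C\setminus S)<K/4$.

Now make each terminal $i$ a *hub* independently with probability $\min\{1,w_i/(\tau K)\}$. For every hub $i$ and every $j\neq i$, put weight $Kp_{ij}$ on the pair $\{i,j\}$. Call the resulting overlay $h^{star}$. By Lemma 7, its expected cost is at most $d^Th^1$.

The probability that some $C\in\mathcal C$ has no deep hub is at most $n\,e^{-(\Lambda-\tau/2)/\tau}<1/4$. We can thus fix an outcome in which every $C\in\mathcal C$ has a deep hub and $d^Th^{star}\le2d^Th^1$. Let $h^{tree}$ put weight $K$ on a minimum spanning tree of the hubs.

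To bound the cost of this tree, let $x$ cover $f$ at cost $2\,\mathrm{LP}$. Let $S\subseteq V$ contain a hub $i$ and miss a hub $j$. If $p_i(S)\le1/2$ or $p_j(S)\ge1/2$, then $h^{star}(\delta(S))\ge K/2$. Otherwise both sides of the cut have weight at least $K/2$, and $x(\delta(S))\ge K/2$. After routing $h^{star}$ on shortest paths, (T2) gives

$$d^Th^{tree}\le4(c^Tx+d^Th^{star}).$$

Finally, let $S$ and $T\setminus S$ be critical. Choose $C\in\mathcal C$ with $w(C\setminus S)<K/4$, and a hub $i$ that is deep in $C$. Then $p_i(S)\ge3/4-1/4=1/2$. Likewise, some hub $j$ has $p_j(T\setminus S)\ge1/2$. If $i\notin S$ or $j\in S$, then $h^{star}(\delta(S))\ge K/2$. Otherwise $h^{tree}(\delta(S))\ge K$. Hence $8h^1+2h^{star}+h^{tree}$ covers $f$. □

## 5 From Overlays to Integer Capacities

Lau and Zhou [20] round fractional networks with an additive error of order $n$ times the largest edge cost. We need an error that is comparable to the cost of a Steiner tree. To this end, we sparsify each length scale separately and charge the new edges to the shortening of a tree, as is done for light spanners [7, 11]. We use the following known fact, with a proof in the style of Lu and Ravi [21].

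**Lemma 9.** *A connected simple graph with $m$ nodes of degree at least three has a spanning tree with at least $m/9$ leaves.*

*Proof.* Grow a forest by the following steps as long as one applies.

* Start a new component with a star that has at least three leaves and lies outside the forest.
* Attach an outside node to an inner node of the forest.
* Attach at least two outside nodes to a leaf.

Each component always has at least three leaves, and more leaves than inner nodes. Let $l$ be the final number of leaves. Each outside node of degree at least three is then adjacent to a leaf, and each leaf has at most one outside neighbour. Hence $m\le3l$.

A tree with at least two nodes has $2+\sum_i\max\{0,\deg(i)-2\}$ leaves. So a component with $l'$ leaves contributes $l'-2\ge l'/3$ to this sum. Any spanning tree that contains the forest thus has at least $l/3$ leaves. □

**Lemma 10.** *Let $h$ be an overlay, and let $F_0$ be a tree in $G$ of cost $L$ that contains $T$. One can compute in polynomial time a vector $z\in\mathbb Z^E_{\ge0}$ with $z(\delta(S))\ge h(\delta(S))$ for all $S\subseteq V$ and $c^Tz=O(d^Th+L)$.*

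*Proof.* Delete the edges of cost above $L$; this changes no distance between terminals. Subdivide each remaining edge into $n^2$ equal segments, each of cost at most $r_0=L/n^2$.

In the subdivided graph, we construct a subgraph $B$ of cost $O(L)$ and a vector $y$ supported on $B$. The vector $y$ will cost $O(d^Th)$ and dominate $h$ on every cut. We then let $z_e$ be the minimum of $\lceil y\rceil$ over the segments of $e$. This costs $O(d^Th+L)$. It also dominates $h$, because any cut of $G$ can be extended so that it crosses each of its edges at a minimum segment.

Moving the weight of a pair onto a walk between its ends never decreases a cut. We start with $B=F_0$. Pairs at distance below $r_0$ are moved onto shortest paths, which we add to $B$ at total cost at most $L$.

The other pairs form classes with $r\le d_{ab}<2r$, where $r=2^jr_0$. We group the classes by $j\bmod8$ and treat each of the eight groups separately, in order of increasing $r$. Within a group we maintain a tree $F\subseteq B$, initially $F_0$, with the following invariant: *when class $r$ is treated, every terminal has a path in $B$ of length at most $r$ to a node of $F$.* We call this node its *anchor*.

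*Routing class $r$.* Put $R=100r$ and root $F$. Going upwards, cut the parent edge of a node if its cost plus the height of the remaining subtree at that node is at least $R$. This splits $F$ into *blocks* of height below $R$. Every block except the root block costs at least $R$ together with its parent edge. The *centre* of a block is its top node.

For a pair $\{a,b\}$ of the class, route $h_{ab}$ in $B$ from each end through its anchor to the centre of the anchor's block. If the two blocks are equal or adjacent, complete the walk in $F$. Otherwise, put weight $h_{ab}$ on a *chord* between the two centres. The blocks of a chord are at distance at most $4r$, and their centres are at distance $O(r)$.

Suppose that $m$ blocks are incident to chords. Apply (T4) to the chords. This leaves $O(m)$ chords, still incident to all $m$ blocks, and at most doubles their total weight. Move these chords onto shortest paths and add the paths to $B$. The class contributes $O(r)$ times its total weight to the cost of $y$, and $O(rm)$ to the cost of $B$.

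*Shortening the tree.* If $m=0$, we keep $F$. Otherwise, consider the graph on the blocks whose edges are the adjacencies in $F$ and the remaining chords. It has at least three nodes. Each of the $m$ blocks is a leaf of the tree of blocks or has degree at least three in this graph. So either the tree of blocks has at least $m/10$ leaves, or Lemma 9 applies to at least $9m/10$ nodes. In both cases we obtain a spanning tree $J$ with at least $m/10$ leaves. At least $m/20$ of them differ from the root block.

The tree $J$ uses fewer than $m$ chords. Realise each of them by a path of length at most $4r$ between its blocks, and add these paths to $B$. Remove the non-root leaf blocks of $J$ together with their parent edges. The other blocks, joined according to $J$, form a connected subgraph of $B$ whose cost is at most

$$c(F)-Rm/20+4rm=c(F)-rm .$$

A spanning tree of this subgraph is the new $F$. Every terminal is within distance $r+2R+4r\le2^8r$ of it in $B$, so the invariant holds for the next class.

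The values $rm$ sum to at most $L$ in each group. Hence $B$ costs $O(L)$. □

## 6 The Approximation Algorithm

### 6.1 Computing the Capacities

> **Algorithm 1:** Approximating sRND-Hose.
>
> **input:** A graph $G$, costs $c$ and integral bounds $b^{min},b^{max}$
> **output:** Feasible integer capacities
>
> 1. Choose an integral $b^0\in\mathfrak H$. Let $u^0$ be the edge loads of an integral minimum cost $b^0$-flow. If $f=0$, return $u^0$.
> 2. Compute $h^1$ from the semidefinite programs of Section 4.1.
> 3. If $W>2\Lambda K$, compute $p$ and $h^2$ from the linear programs of Section 4.2. Otherwise set $h^2=0$.
> 4. Compute a minimum spanning tree of $(T,d)$ and turn it into a tree $F_0$ in $G$.
> 5. Round $8h^1+2h^2$ to $z$ by Lemma 10, and return $u^0+z$.

**Theorem 11.** *For every sRND-Hose instance with non-negative costs and integral bounds, Algorithm 1 computes in deterministic polynomial time a feasible solution of (IP-CS) of cost $O(\log^{3/4}n\log\log n)\cdot\mathrm{LP}$.*

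*Proof.* By (4), Theorem 8 and Lemma 10, the vector $z$ covers $f$. Also $u^0(\delta(S))\ge|b^0(S)|$ for all $S$. So $u^0+z$ is feasible by Lemma 1.

Every fractional solution routes $b^0$, hence $c^Tu^0\le\mathrm{LP}$. Since the bounds are integral, $f(S)\ge1$ whenever $S$ separates $T$. Thus (T2) gives $c(F_0)\le4\,\mathrm{LP}$. The cost bound now follows from (3), Theorem 8 and Lemma 10.

All programs have polynomial size. The semidefinite programs need only be solved within an additive error $\varepsilon$ in the objective and in the matrix inequality, where $\log(1/\varepsilon)$ is polynomial in the input size. The ellipsoid method does this, since the feasible solution from Section 2.2 bounds the variables of an optimum. The resulting error in (1) is at most $n\varepsilon$. As $f$ is integral, doubling the computed overlays restores (4). □

### 6.2 Testing Given Capacities

The *congestion* of a capacity vector $u>0$ is $\max_{\emptyset\neq S\subsetneq V}R_S/u(\delta(S))$. Deciding whether it is at most one is co-NP-complete [9, Theorem 11]. For $M\ge1$, we also consider the small-set expansion

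$$\phi_u(M)=\min\{u(\delta(S))/|S|\mid1\le|S|\le M\}.$$

**Theorem 12.** *Given positive capacities $u$ on a connected graph, one can compute in deterministic polynomial time*

*(a) the congestion of $u$ for a given Hose polytope, up to a factor $O(\log^{3/4}n)$;*

*(b) for given $1\le M\le n/2$, a number $\sigma$ with $\phi_u(2C_0M)/O(\log^{3/4}n)\le\sigma\le\phi_u(M)$.*

*Proof.* For fixed parameters, let $\mathcal U$ be the set of capacity vectors in which some certified overlay can be routed as a multi-commodity flow. This set is closed, convex and upward closed, and it has a semidefinite description of polynomial size. For every $c>0$, the minimum of $c^Ty$ over $y\in\mathcal U$ is the cost of a cheapest certified overlay.

The assumptions of Theorem 5 do not involve $c$. By the separating hyperplane theorem, they therefore imply $\alpha x\in\mathcal U$ for some $\alpha=O(\log^{3/4}n)$. The same holds for Lemma 6(a).

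(a) By Lemma 1, the congestion is within a constant factor of the larger of two numbers. The first is the congestion of one scenario $b^0$, which a linear program computes. The second is $\theta=\max_Sf(S)/u(\delta(S))$.

For each of the $O(\log W)$ scales $M\in\mathcal M$, compute the least $\theta_M$ such that $\theta_Mu$ routes an $(M,\varphi_M)$-certified overlay. Lemma 6(b) gives $\theta\le\max_M\theta_M$. Since $\theta u$ covers $f$, we also have $\theta_M\le\alpha\theta$ for every $M$.

(b) Take $w\equiv1$. Let $2\sigma$ be the largest $\varphi$ such that $u$ routes a $(2M,\varphi)$-certified overlay. Inequality (1) gives $\sigma\le\phi_u(M)$, and Theorem 5(a) gives $2\sigma\ge\phi_u(2C_0M)/\alpha$.

In both parts, it suffices to compute the semidefinite optima within a factor of two. □
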